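# A SHORT PROOF OF THE OPTIMALITY OF BATCHING AMONG UNBIASED INTERVALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Batching turns $K\ge2$ evaluations of an expensive model into a $t$ confidence interval. He and Lam (2023) identified the most accurate unbiased interval when the evaluations are asymptotically normal, with a common mean and an invertible covariance matrix known up to scale. We give a short, self-contained proof that rests on comparing an exponential function with one of its chords. It needs no theory of optimal tests, no completeness, and neither Basu's nor Cochran's theorem. For exactly normal evaluations, the proof covers all unbiased confidence sets. In large samples, it covers all rules that are asymptotically unbiased whenever the central limit theorem holds, with the target allowed to vary with the sample size. This includes the homogeneous unbiased intervals of He and Lam (2024). An example shows that the large-sample statement is false if unbiasedness is required only at fixed targets.

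## 1 INTRODUCTION

Batching is a standard way to build a confidence interval (CI) for a quantity $\psi(P)$ that is costly to evaluate. One computes $\psi$ on $K$ portions of the data and uses the spread of the results to remove the unknown variance. The portions may have different sizes, and they may overlap. He and Lam (2023) asked how the $K$ results should be combined. Their main theorem (Theorem 4, which contains their Theorems 1 and 2) says that the generalized least squares $t$ interval is asymptotically uniformly most accurate (UMA) unbiased.

The answer is simple, but its proofs draw on a substantial part of classical testing theory. This raises the question: *Can the optimality of batching be proved directly from the normal density?* We show that it can. Unbiasedness forces two sequences of moments to vanish. The chord of an exponential function is a power series in exactly the corresponding monomials. Convexity then gives the result.

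We obtain three statements.

- Theorem 1 solves the Gaussian problem to which He and Lam (2023) reduce their theorem. It allows all unbiased competitors.
- Theorem 2 carries out the large-sample reduction, which that paper only sketches. It allows all sequences of rules that are asymptotically unbiased whenever the central limit theorem (CLT) holds, including when the target drifts with the sample size.
- Corollary 1 recovers the later formulation of He and Lam (2024). There the competitors are continuous and equivariant under shifts and scalings, and unbiasedness is required under the true distribution only.

Some condition of the kind used in the last two statements is necessary. If the 2023 definition is read literally, with arbitrary sequences of intervals and fixed targets, the theorem is false (Appendix B).

We now describe the earlier proofs. He and Lam (2023) invoke a theorem on optimal unbiased tests in multiparameter exponential families, an independence criterion, Cochran's theorem and a rank computation. He and Lam (2024) also rely on classical testing theory, including completeness and Basu's theorem. The shortest route we know of is to change coordinates and quote the optimality of Student's test, but that result contains the whole difficulty. Its standard proof (Lehmann and Romano 2005, Sections 4.2–4.4 and 5.1–5.2) conditions on a sufficient statistic and uses completeness to obtain conditional constraints. It then solves the conditional problem by the generalized Neyman–Pearson lemma, and removes the conditioning by an independence argument.

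Several of our ingredients come from this literature. Differentiating the power function at the null, and comparing an exponential with a line, are the classical steps for one-parameter families (Lehmann and Romano 2005, Section 4.2). The description of the $t$ test by a cone is also classical; see Sinnott et al. (2019). The form of our asymptotic requirement, and the change of measure that exploits it, are due to Müller (2011), and Theorem 2 is an instance of his principle. Our contribution lies in two points: 1) We write the chord as a power series in the squared norm, so that one pointwise inequality replaces the conditional theory. 2) We use only variances smaller than the true one, so that the likelihood ratios in the change of measure are bounded and continuous.

Section 2 treats normal batch estimates and Section 3 treats asymptotically normal ones. Section 4 derives the consequences for particular schemes, homogeneous intervals and expected length. Section 5 concludes. The appendices state the weak convergence facts that we use and give the counterexample.

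## 2 OPTIMALITY WITH NORMAL BATCH ESTIMATES

Fix $K\ge2$, $\alpha\in(0,1)$ and a known positive definite $K\times K$ matrix $V$. Let $1_K$ be the vector of ones, $e_1$ the first coordinate vector, and $t$ the $1-\alpha/2$ quantile of the $t_{K-1}$ distribution. For $y\in\mathbb R^K$ put

$$\lambda=1_K^\top V^{-1}1_K,\qquad \hat\mu(y)=\frac{1_K^\top V^{-1}y}{\lambda},\qquad Q(y)=(y-\hat\mu(y)1_K)^\top V^{-1}(y-\hat\mu(y)1_K).$$

The interval of He and Lam (2023), which they denote by $CI_{OB}$, is

$$C^*(y)=\hat\mu(y)\pm t\sqrt{\frac{Q(y)}{\lambda(K-1)}}.$$

A competitor may be any confidence set, that is, any map $y\mapsto C(y)\subseteq\mathbb R$ for which $\{(m,y):m\in C(y)\}$ is Borel.

We first choose coordinates. The vector $(\lambda V)^{-1/2}1_K$ has unit length. Composing $(\lambda V)^{-1/2}$ with an orthogonal matrix therefore gives a matrix $A$ with

$$A1_K=e_1,\qquad A^\top A=(\lambda V)^{-1}.$$

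For $x=A(y-m1_K)$ we have $x_1=1_K^\top A^\top A(y-m1_K)=\hat\mu(y)-m$. Hence $x-x_1e_1=A(y-\hat\mu(y)1_K)$, and so $x_2^2+\dots+x_K^2=Q(y)/\lambda$. With $c=t/\sqrt{K-1+t^2}\in(0,1)$, this gives

$$m\in C^*(y)\iff (K-1)x_1^2\le t^2(x_2^2+\dots+x_K^2)\iff |x_1|\le c\|x\|.\tag{1}$$

Let $\phi^*$ be the indicator of the set $\{|x_1|\le c\|x\|\}$, and let $p_{\theta,\tau}$ be the density of $N(\theta e_1,\tau^2I)$. The middle condition in (1) and the definition of the $t$ distribution give $\int\phi^*p_{0,\tau}=1-\alpha$ for every $\tau>0$.

**Lemma 1** Let $\tau_0>0$, and let $\phi:\mathbb R^K\to[0,1]$ be measurable with

$$\int\phi\,p_{\theta,\tau}\ \le\ 1-\alpha\ \le\ \int\phi\,p_{0,\tau}\qquad\text{for all }\theta\ne0\text{ and }0<\tau<\tau_0.\tag{2}$$

Then $\int\phi\,p_{\theta,\tau}\ge\int\phi^*p_{\theta,\tau}$ for all $\theta\in\mathbb R$ and $0<\tau\le\tau_0$.

*Proof.* By continuity in $\tau$, it suffices to treat $\tau<\tau_0$. Put $h=\phi-\phi^*$ and $s=1/(2\tau^2)$. Since $h$ and $\phi$ are bounded, the Gaussian factor justifies each differentiation under the integral below.

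By (2), the smooth function $\theta\mapsto\int\phi\,p_{\theta,\tau}$ has a maximum at $0$, with value $1-\alpha$. Its derivative there is zero, so $\int\phi\,x_1p_{0,\tau}=0$. The function $\phi^*$ gives the same value $1-\alpha$, and $\int\phi^*x_1p_{0,\tau}=0$ because $\phi^*$ is even. Thus $\int he^{-s\|x\|^2}=\int hx_1e^{-s\|x\|^2}=0$ for every $s>1/(2\tau_0^2)$. Differentiating $j$ times in $s$ gives

$$\int h\,\|x\|^{2j}e^{-s\|x\|^2}dx=\int h\,x_1\|x\|^{2j}e^{-s\|x\|^2}dx=0,\qquad j=0,1,2,\dots\tag{3}$$

Now fix $\theta$, and put $a=\theta/\tau^2$ and $r=c\|x\|$. For $x\neq0$, the line that meets the convex function $u\mapsto e^{au}$ at $u=\pm r$ takes at $u=x_1$ the value

$$\ell(x)=\cosh(ar)+x_1\frac{\sinh(ar)}{r}=\sum_{j\ge0}(ac)^{2j}\|x\|^{2j}\left(\frac1{(2j)!}+\frac{ax_1}{(2j+1)!}\right).$$

If $|x_1|\le r$, then $e^{ax_1}\le\ell(x)$ and $h=\phi-1\le0$. If $|x_1|>r$, then $e^{ax_1}\ge\ell(x)$ and $h=\phi\ge0$. In both cases $he^{ax_1}\ge h\ell$. Therefore

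$$\int h\,e^{ax_1-s\|x\|^2}dx\ \ge\ \int h\,\ell\,e^{-s\|x\|^2}dx\ =\ 0.$$

The equality follows from (3) by termwise integration, which is valid because the absolute values of the terms of $\ell$ sum to at most $(1+|a|\|x\|)e^{|a|\|x\|}$. Since $p_{\theta,\tau}$ is a positive multiple of $e^{ax_1-s\|x\|^2}$, we conclude that $\int h\,p_{\theta,\tau}\ge0$. □

Suppose now that we observe $Z\sim N(\mu1_K,\sigma^2V)$, with $\mu\in\mathbb R$ and $\sigma>0$ unknown. A confidence set $C$ is *unbiased at level $1-\alpha$* if

$$P_{\mu,\sigma}(m\in C(Z))\le1-\alpha\le P_{\mu,\sigma}(\mu\in C(Z))\qquad\text{for all }\mu,\ \sigma\text{ and }m\ne\mu.$$

**Theorem 1** The interval $C^*$ is unbiased at level $1-\alpha$. Every confidence set $C$ that is unbiased at this level satisfies

$$P_{\mu,\sigma}(m\in C(Z))\ge P_{\mu,\sigma}(m\in C^*(Z))\qquad\text{for all }\mu,\ \sigma\text{ and }m.$$

*Proof.* Fix $m$. The vector $A(Z-m1_K)$ has density $p_{\theta,\tau}$ with $\theta=\mu-m$ and $\tau=\sigma/\sqrt\lambda$. By (1), $P_{\mu,\sigma}(m\in C^*(Z))=\int\phi^*p_{\theta,\tau}$. This equals $1-\alpha$ when $\theta=0$. It is at most $1-\alpha$ for every $\theta$, by Lemma 1 with $\phi\equiv1-\alpha$. Hence $C^*$ is unbiased. If $C$ is unbiased, then $\phi(x)=\mathbf 1\{m\in C(m1_K+A^{-1}x)\}$ satisfies (2) for every $\tau_0$, and Lemma 1 gives the inequality. □

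## 3 OPTIMALITY WITH ASYMPTOTICALLY NORMAL BATCH ESTIMATES

Let $\mathbf Y_n\in\mathbb R^K$ be the batch estimates from a sample of size $n$, and let $\mu_n\in\mathbb R$ be the target.

**Assumption 1** For some $\sigma>0$, we have $\sqrt n(\mathbf Y_n-\mu_n1_K)\Rightarrow N(0,\sigma^2V)$.

With $\mu_n\equiv\psi(P)$, this is the joint CLT in Assumption 2 of He and Lam (2023). The underlying data need not be independent.

**Definition 1** A sequence of confidence sets $C_n$ is *asymptotically unbiased at level $1-\alpha$* if, for every sequence $(\mathbf Y_n,\mu_n)$ satisfying Assumption 1 and every $\delta\ne0$,

$$\limsup_{n\to\infty}P\big(\mu_n+n^{-1/2}\delta\in C_n(\mathbf Y_n)\big)\ \le\ 1-\alpha\ \le\ \liminf_{n\to\infty}P\big(\mu_n\in C_n(\mathbf Y_n)\big).\tag{4}$$

The inequalities (4) are the unbiasedness conditions of He and Lam (2023). The words "for every sequence" make precise their premise that the mean and the scale are unknown: a rule may rely on the CLT and on nothing else. It may depend on $n$, and it need not be continuous or equivariant.

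**Theorem 2** The interval $C^*$ is asymptotically unbiased at level $1-\alpha$. If $C_n$ is asymptotically unbiased at this level and $(\mathbf Y_n,\mu_n)$ satisfies Assumption 1, then for every $\delta\in\mathbb R$,

$$\liminf_{n\to\infty}P\big(\mu_n+n^{-1/2}\delta\in C_n(\mathbf Y_n)\big)\ \ge\ \lim_{n\to\infty}P\big(\mu_n+n^{-1/2}\delta\in C^*(\mathbf Y_n)\big).\tag{5}$$

In particular, $C^*$ is asymptotically UMA unbiased in the class of Definition 1.

*Proof.* Put $m_n=\mu_n+n^{-1/2}\delta$, $X_n=\sqrt nA(\mathbf Y_n-m_n1_K)$ and $\tau_0=\sigma/\sqrt\lambda$. Then $X_n$ converges in distribution to the law with density $p=p_{-\delta,\tau_0}$. The cone $\{|x_1|=c\|x\|\}$ has Lebesgue measure zero, so by (1) the right side of (5) equals $\int\phi^*p$. As shown in the proof of Theorem 1, this is at most $1-\alpha$, with equality at $\delta=0$. Hence $C^*$ is asymptotically unbiased.

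Let $J_n=\mathbf 1\{m_n\in C_n(\mathbf Y_n)\}$. By tightness, there is a subsequence along which $EJ_n$ tends to the left side of (5) and $(X_n,J_n)\Rightarrow(X,J)$. Put $\phi(x)=E[J\mid X=x]\in[0,1]$. Along this subsequence,

$$E[J_nf(X_n)]\to\int\phi\,f\,p\qquad\text{for every bounded continuous }f.\tag{6}$$

Taking $f=1$ shows that the left side of (5) is $\int\phi\,p$. By Lemma 1, it remains only to check (2).

Fix $\theta\in\mathbb R$ and $0<\tau<\tau_0$. The ratio $f=p_{\theta,\tau}/p$ is positive and continuous, and it is bounded because $\tau<\tau_0$. Reweight the law of $\mathbf Y_n$ by $f(X_n)/Ef(X_n)$, and call the result $\tilde P_n$. For every bounded continuous $g$,

$$\tilde E_n\,g(X_n)=\frac{E[g(X_n)f(X_n)]}{Ef(X_n)}\to\int g\,p_{\theta,\tau}.$$

So, with $\tilde\mu_n=m_n+n^{-1/2}\theta$, we have under $\tilde P_n$

$$\sqrt n(\mathbf Y_n-\tilde\mu_n1_K)=A^{-1}(X_n-\theta e_1)\Rightarrow N(0,\lambda\tau^2V).$$

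Thus the reweighted sequence satisfies Assumption 1, and (4) applies to it. By (6), $\tilde P_n(m_n\in C_n(\mathbf Y_n))\to\int\phi\,p_{\theta,\tau}$ along the subsequence. Since $m_n=\tilde\mu_n-n^{-1/2}\theta$, condition (4) says that this limit is at least $1-\alpha$ if $\theta=0$ and at most $1-\alpha$ otherwise. This is (2). □

## 4 APPLICATIONS TO BATCHING SCHEMES AND HOMOGENEOUS INTERVALS

A scheme enters Theorem 2 only through its matrix $V$.

**Example 1** (disjoint batches) Suppose that the data are i.i.d. and that their empirical distribution $\hat P_n$ satisfies $\sqrt n(\psi(\hat P_n)-\psi(P))\Rightarrow N(0,\sigma^2)$ with $\sigma>0$. Split them into disjoint batches of sizes $\gamma_jn$, where $\gamma_j>0$ and $\sum_j\gamma_j=1$. By independence, Assumption 1 holds with $V=\mathrm{Diag}(1/\gamma_1,\dots,1/\gamma_K)$. Here $\lambda=1$, $\hat\mu=\sum_j\gamma_jy_j$ and $Q=\sum_j\gamma_j(y_j-\hat\mu)^2$. This gives the interval in Theorem 2 of He and Lam (2023). The choice $\gamma_j=1/K$ gives standard batching, the interval in their Theorem 1.

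**Example 2** (overlapping batches) Let batch $j$ have size $\gamma_jn$, and let batches $i$ and $j$ share $\beta_{ij}n$ observations, with $\beta_{jj}=\gamma_j$. Their Theorem 4 assumes the joint CLT with the invertible matrix $V_{ij}=\beta_{ij}/(\gamma_i\gamma_j)$. This is Assumption 1.

We next turn to the formulation of He and Lam (2024). They call an interval $C=[L,U]$ *homogeneous* if $L$ and $U$ are continuous and $C(by+d1_K)=bC(y)+d$ for all $b>0$ and $d\in\mathbb R$. The interval $C^*$ is homogeneous.

**Corollary 1** Suppose that a homogeneous interval $C$ satisfies (4), for all $\delta\neq0$, under a single sequence obeying Assumption 1. Then $C$ is asymptotically unbiased in the sense of Definition 1, and so (5) holds with $C_n=C$.

*Proof.* Let $W\sim N(0,V)$. Under any sequence obeying Assumption 1, homogeneity gives

$$P\big(\mu_n+n^{-1/2}\delta\in C(\mathbf Y_n)\big)=P\big(\delta/\sigma\in C(\sqrt n(\mathbf Y_n-\mu_n1_K)/\sigma)\big)\to P\big(\delta/\sigma\in C(W)\big).$$

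To justify the limit, note that the boundary of $\{y:\delta/\sigma\in C(y)\}$ lies in $\{L=\delta/\sigma\}\cup\{U=\delta/\sigma\}$. This set meets each line parallel to $1_K$ in at most two points, so it has measure zero. The limit depends on the sequence only through $\delta/\sigma$. Hence (4) under one sequence implies (4) under all of them. □

Because (5) bounds a lower limit, it also bounds expected length. We use the identity of Pratt (1961), and write $|C|$ for Lebesgue measure.

**Corollary 2** Under the conditions of Theorem 2,

$$\liminf_{n\to\infty}\sqrt n\,E|C_n(\mathbf Y_n)|\ \ge\ 2t\sigma\,E\sqrt{\frac{\chi^2_{K-1}}{\lambda(K-1)}}.$$

The interval $C^*$ attains this bound if $\sqrt{nQ(\mathbf Y_n)}$ is uniformly integrable.

*Proof.* By Tonelli's theorem, $\sqrt n\,E|C_n(\mathbf Y_n)|=\int P(\mu_n+n^{-1/2}\delta\in C_n(\mathbf Y_n))\,d\delta$. Let $Z\sim N(0,\sigma^2V)$. By Fatou's lemma and (5), the lower limit is at least $\int P(\delta\in C^*(Z))\,d\delta=E|C^*(Z)|$. The coordinates of Section 2 show that $Q(Z)\sim\sigma^2\chi^2_{K-1}$, which gives the bound. The last claim follows from $nQ(\mathbf Y_n)\Rightarrow Q(Z)$. □

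## 5 CONCLUSION AND DISCUSSION

The optimality of batching among unbiased rules comes down to the pointwise inequality $he^{ax_1}\ge h\ell$. Unbiasedness makes the right side integrate to zero against the centered Gaussian density. This settles the normal problem, and a bounded change of measure transfers the result to large samples for the rules of Definition 1. All comparisons here are between ways of combining a given vector of estimates, for fixed $K$ and $V$. For comparisons between different ways of choosing the estimates, see He and Lam (2023, 2024).

## A STANDARD RESULTS ON WEAK CONVERGENCE

Besides basic integration theory and the continuous mapping theorem, we use two facts (van der Vaart 1998, Lemma 2.2 and Theorem 2.4).

1. A tight sequence of random vectors in a Euclidean space has a subsequence that converges in distribution. A sequence that converges in distribution is tight.
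2. We have $X_n\Rightarrow X$ if and only if $Eg(X_n)\to Eg(X)$ for all bounded continuous $g$. In that case, $P(X_n\in B)\to P(X\in B)$ for every Borel set $B$ with $P(X\in\partial B)=0$.

## B A COUNTEREXAMPLE FOR FIXED TARGETS

If (4) is imposed under one distribution $P$ only, then the deterministic interval $\psi(P)\pm1/n$ qualifies and beats $C^*$. Imposing (4) at every fixed target does not repair this. Following Hodges' superefficient estimator (van der Vaart 1998, Section 8.1), define

$$C_n(y)=\begin{cases}(-1/n,\,1/n),&|\hat\mu(y)|\le n^{-1/4},\\ C^*(y),&\text{otherwise.}\end{cases}$$

Let Assumption 1 hold with $\mu_n\equiv\mu$. If $\mu\ne0$, then $C_n(\mathbf Y_n)=C^*(\mathbf Y_n)$ with probability tending to one, so (4) holds. If $\mu=0$, then $C_n(\mathbf Y_n)=(-1/n,1/n)$ with probability tending to one. Its coverage then tends to $1$, and for each $\delta\neq0$ its probability of containing $n^{-1/2}\delta$ tends to $0$. So (4) holds here too. But the corresponding limit for $C^*$ is $\int\phi^*p_{-\delta,\sigma/\sqrt\lambda}>0$, and (5) fails. Definition 1 excludes this rule by allowing the target to drift, and He and Lam (2024) exclude it by homogeneity.
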